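\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\clip}{clip}

\title{Learning the Edges Between Hubs:\\ Optimal Sample Size and a Computational Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a binary Ising network on $p$ nodes in which the non-hub nodes have bounded degree, while each \emph{hub} may be adjacent to a constant fraction of the graph. We determine the statistical and computational cost of this task, assuming that no hub is nearly a function of the other hubs. The hubs, and all edges with a non-hub endpoint, can be found from $O(\log p)$ observations. The edges between hubs can be found from $O(p)$ observations, for any number of hubs and at any temperature, and this is optimal already for two hubs. The computational cost has a phase transition. Suppose that the couplings are at most $\beta$ in absolute value, and that each non-hub has at most $\Delta$ non-hub neighbors. If $(\Delta-1)\tanh\beta\le 1$, then the graph can be learned in polynomial time. If $(\Delta-1)\tanh\beta>1$, then under a standard cryptographic assumption no polynomial-time method can tell whether two hubs are adjacent. This holds even if there are only two hubs, all other parameters are known, and any polynomial number of observations is available.
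\end{abstract}

\section{Introduction}

Many networks have a few nodes with a very large number of neighbors. Tan et al.\ (2014) proposed a convex penalty for estimating Gaussian and binary graphical models with such hubs, and found that it performs well empirically. They noted that the known rate for the graphical lasso depends on the maximal degree, and left the statistical theory of hubs open. Their work raises a basic question: if the degree is large at only a few nodes, is the graph about as easy to learn as a sparse graph? In this paper, we answer this question for the binary Ising model.

Without hubs, the problem is well understood. Bento and Montanari (2009) showed that several simple methods fail in the presence of long-range correlations. However, graphs of bounded degree can be learned in polynomial time from $O(\log p)$ observations at \emph{every} temperature (Bresler et al., 2013; Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). Thus the phase transition that governs the computation of partition functions (Weitz, 2006; Sly, 2010; Galanis et al., 2016) does not affect the learning of these graphs.

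These guarantees are exponential in the largest weighted degree, as they must be in the worst case (Santhanam and Wainwright, 2012). Later work allows large weighted degrees when the couplings are small and random, or when the interaction matrix has bounded operator norm and satisfies a functional inequality (Gaitonde and Mossel, 2024; Daskalakis et al., 2025). A dense hub has operator norm of order $\sqrt p$, and is not covered. The closest work on hubs is that of Tandon and Ravikumar (2014), who recover each edge from its endpoint of lower degree. An edge between two hubs has no endpoint of low degree, and we know of no earlier guarantee for it.

We show that such edges behave very differently from all others.
\begin{enumerate}
\item The whole graph can be recovered from $O(p)$ observations, however many hubs there are (Theorem~\ref{T:upper}). Order $p$ observations are necessary for a single edge between two hubs (Theorem~\ref{T:lower}). For all other edges, $O(\log p)$ suffice.
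\item Recovery takes polynomial time if the non-hub nodes are at or below the tree uniqueness threshold $(\Delta-1)\tanh\beta=1$ (Theorem~\ref{T:easy}).
\item Above this threshold, any graph on the hubs can be concealed from every polynomial-time method, under the symmetric external Diffie--Hellman assumption (Theorem~\ref{T:hard}). With two hubs, the hard networks are determined by $O(\log p)$ observations.
\end{enumerate}
Therefore two hubs are enough to make the phase transition govern structure learning, whereas one hub is not.

In related work, hardness has been shown when only sufficient statistics are available (Bresler et al., 2014; Montanari, 2015), when some nodes are hidden (Bogdanov et al., 2008), and for interactions of higher order (Klivans and Meka, 2017). Risteski and Vuong (2026) showed that it is hard to generate new observations from certain Ising models, whose graphs are nonetheless easy to learn. In contrast, Theorem~\ref{T:hard} concerns the graph of a fully observed pairwise model with bounded couplings. Its proof follows Risteski and Vuong (2026) in embedding a verification circuit, replacing spins by weakly coupled gadgets, and correcting by rejection sampling. Our circuit is built from the proof system of Groth and Sahai (2008), which we use to conceal a number of solutions.

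We present the model and the algorithm in Section~2. We study the sample size in Section~3 and the running time in Section~4. Section~5 contains a discussion, and the proofs are in the appendices.

\section{The General Formulation}

\subsection{Binary Networks With Hubs}

Let $\Th$ be a symmetric $p\times p$ matrix. We observe independent copies of $X\in\{-1,1\}^p$, where
\[
P(X=x)\ \propto\ \exp\Big[\sum_{j}\theta_{jj}x_j+\sum_{j<j'}\theta_{jj'}x_jx_{j'}\Big].
\]
The diagonal entries are called \emph{fields}, and the others \emph{couplings}. Two nodes are adjacent if their coupling is non-zero, and $N(j)$ is the set of neighbors of $j$. Coding the variables as $0$ and $1$ gives the same graph.

Fix integers $D\ge\Delta\ge3$ and numbers $0<\alpha\le\beta$ and $0<\gamma<1/2$, whose digits we assume to be computable in polynomial time. Throughout, $C$, $c$ and the constants in $O(\cdot)$ depend only on these five quantities. Let $\M_p$ be the set of all $\Th$ for which there is a set $H$ of hubs with the following properties.
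\begin{enumerate}
\item[(A1)] Every non-zero coupling has absolute value in $[\alpha,\beta]$.
\item[(A2)] Every $j\notin H$ has $|\theta_{jj}|\le\beta$ and at most $D$ neighbors, of which at most $\Delta$ lie outside $H$. Every hub has more than $D$ neighbors outside $H$.
\item[(A3)] $P(X_a=h_a\mid X_{H\setminus a}=h_{H\setminus a})\ge\gamma$ for all $a\in H$ and $h\in\{-1,1\}^H$.
\end{enumerate}
Neither $H$ nor $k=|H|$ is known. Let $\M_p^{\pm}\subset\M_p$ consist of the networks with zero fields and couplings in $\{0,\beta,-\beta\}$.

Condition (A3) involves only the hubs. It allows a hub to be almost determined by its non-hub neighbors, as is typical for a dense hub. A condition of this kind cannot be avoided. Suppose that $H=\{1,2\}$ and that (A3) fails, so that $P(X_H=h)<\gamma$ for some $h$. Adding $t(1+h_1x_1)(1+h_2x_2)$ to the exponent changes only $\theta_{12}$ and the two hub fields. For $|t|\le\beta$, it changes the distribution by $O(\gamma)$ in total variation. Hence the edge can be inserted or deleted in a way that is undetectable from $c/\gamma$ observations.

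\subsection{Algorithm}

Let $U(x)$ be the sum of the terms in the exponent that involve a non-hub node, and define
\[
F(h)=\log\sum_{x:\,x_H=h}e^{U(x)}.
\]
This is the log-partition function of an Ising model of maximal degree $\Delta$. The hubs have distribution
\begin{equation}\label{E:marginal}
\pi(h)\ \propto\ \exp\Big[\sum_{a\in H}\theta_{aa}h_a+\sum_{a<b\in H}\theta_{ab}h_ah_b+F(h)\Big].
\end{equation}
Thus the dependence among the hubs has a direct part, and a part $F$ that is transmitted by the rest of the network. Algorithm~\ref{Alg} estimates $F$ and then fits a pseudo-likelihood to (\ref{E:marginal}). Its first step is the neighborhood test of Bresler et al.\ (2013).

We need some notation. Let $h^{a+}$ and $h^{a-}$ denote $h$ with its $a$th entry set to $1$ and $-1$. Put
\[
\kappa=\min\Big\{\gamma,\frac1{1+e^{2\beta(D+1)}}\Big\}^{2D+1},\qquad
\Gamma=1+\frac12\log\frac{1-\gamma}{\gamma},
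\]
and define the convex loss $\ell(t)=\log(1+e^{-2t})+2\max(|t|-\Gamma,0)$. For disjoint sets $S$ and $T$ not containing $j$, let $d(j,S,T)$ be the largest change in $P(X_j=1\mid X_S,X_T)$ that results from changing $X_T$ with $X_S$ held fixed. Let $\hat d$ be its empirical version. The constant $\epsilon>0$ is chosen in Appendix~A.

\begin{algorithm}[htp]
\caption{Recovering a Binary Network With Hubs From Two Samples of Size $n$.}\label{Alg}
\begin{enumerate}
\item \textbf{Find the hubs}, using the first sample. A set $S$ with $|S|\le D$ \emph{passes} for node $j$ if $\hat d(j,S,T)<\alpha\kappa$ whenever $|T|\le D$. If no set passes, declare $j$ a hub. Otherwise, take $N(j)$ to be the smallest set that passes.

\item \textbf{Estimate $F$}, using the first sample. For each non-hub $j$, let $\hat q_j(s,z)$ be the frequency of $\{X_j=s,\,X_{N(j)}=z\}$, and put
\[
\hat\eta_j(z)=\frac12\sum_{s=\pm1}s\log\max\{\hat q_j(s,z),\kappa/2\}.
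\]
Let $\hat\theta_{jj}$ and $\hat\theta_{ji}$, $i\in N(j)$, be the averages of $\hat\eta_j(z)$ and $z_i\hat\eta_j(z)$ over $z\in\{-1,1\}^{N(j)}$. For an edge between two non-hubs, use the endpoint with the smaller index. These estimates define $\hat U$ and $\hat F$.

\item \textbf{Find the edges between hubs}, using the second sample. For each hub $a$, minimize to within $\epsilon$ the average of
\[
\ell\Big(h_a\Big[w^Th^{a+}+\tfrac12\hat F(h^{a+})-\tfrac12\hat F(h^{a-})\Big]\Big)
\]
over the observed hub configurations $h$, subject to $w\in\mathbb R^H$ and $\|w\|_\infty\le\Gamma+\beta p$. The values of $\hat F$ need only be computed to within $\epsilon/2$. Join $a$ to a hub $b>a$ if $|w_b|>\alpha/2$.
\end{enumerate}
\end{algorithm}

Step 1 takes time $np^{O(D)}$, and Step 3 minimizes a Lipschitz convex function over a box. Hence the algorithm runs in polynomial time, apart from at most $n(k+1)$ approximate evaluations of $\hat F$.

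\section{The Number of Observations}

In this section, we ignore the cost of evaluating $\hat F$. The results hold for every $\beta$.

\begin{theorem}\label{T:upper}
Let $\Th\in\M_p$. Each of the following holds with probability at least $0.95$.
\begin{enumerate}
\item[(a)] If $n\ge C\log p$, then Step 1 recovers $H$ and all edges with an endpoint outside $H$.
\item[(b)] If $n\ge Cp$, then Algorithm~\ref{Alg} recovers the whole graph.
\item[(c)] If $\Th\in\M_p^\pm$ and the estimates in Step 2 are rounded to $\{0,\pm\beta\}$, then $n\ge C(k+\log p)$ suffices for the whole graph.
\end{enumerate}
\end{theorem}

Step 2 estimates order $p$ parameters, each with an error of order $n^{-1/2}$. Adding up these errors would require $n$ of order $p^2$. The key to part (b) is that they cancel in $\hat F$, whether or not correlations decay (Lemma~\ref{L:F}). The resulting sample size is optimal.

\begin{theorem}\label{T:lower}
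If $p$ is large and $n\le cp$, then no estimator based on $n$ observations recovers the graph with probability $2/3$ for every $\Th\in\M_p$ with two hubs.
\end{theorem}

The networks in the proof of Theorem~\ref{T:lower} also explain why Step 3 sums out the non-hubs. In them, the neighbors of a hub exert on it a total field of order $p$ that agrees with its sign, except with probability $e^{-cp}$. The ordinary pseudo-likelihood, which Tan et al.\ (2014) penalize, conditions on these neighbors. With the other parameters at their true values, its dependence on $\theta_{12}\in[-\beta,\beta]$ is therefore exponentially small.

\section{The Computational Phase Transition}

\subsection{Conditions for Recovery in Polynomial Time}

\begin{theorem}\label{T:easy}
If $(\Delta-1)\tanh\beta\le1$, then a randomized polynomial-time algorithm recovers the graph of every $\Th\in\M_p$ with probability at least $0.9$. It uses $O(p)$ observations if the inequality is strict, and $O(p^2)$ observations in the case of equality.
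\end{theorem}

\subsection{Conditions for Recovery to be Hard}

Let $\lambda$ be an integer parameter. Two sequences of random strings, indexed by $\lambda$, are \emph{indistinguishable} if, for every family of circuits of size polynomial in $\lambda$, the probabilities of accepting them differ by $\lambda^{-\omega(1)}$. We use a standard assumption of pairing-based cryptography (see, e.g., Groth and Sahai, 2008).

\medskip
\noindent\textbf{Symmetric external Diffie--Hellman (SXDH) assumption.} For each $\lambda$, there are groups $G_1,G_2,G_T$ of prime order $q\ge2^\lambda$, generators $g_1,g_2$, and a non-degenerate bilinear map $G_1\times G_2\to G_T$. Group elements have unique encodings. Membership, the group operations and the bilinear map are computable in time polynomial in $\lambda$. For $i=1,2$ and independent uniform $\zeta,\rho\in\mathbb F_q$, the triple $(g_i^\zeta,g_i^\rho,g_i^{\zeta\rho})$ is indistinguishable from a uniform element of $G_i^3$.

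\medskip
A \emph{signed graph} is a symmetric matrix with zero diagonal and entries in $\{0,\pm1\}$. Let $\Th^\circ$ denote $\Th$ with its $H\times H$ block erased.

\begin{theorem}\label{T:hard}
Assume SXDH, and suppose that $(\Delta-1)\tanh\beta>1$. Let $k=k(\lambda)\ge2$ be polynomially bounded. There is a polynomially bounded $p=p(\lambda)\ge\lambda$ and, for large $\lambda$ and each signed graph $A$ on $k$ nodes, a random matrix $\Th_A\in\M_p^\pm$, with the following properties.
\begin{enumerate}
\item[(a)] The hubs are $1,\ldots,k$, and the hub block of $\Th_A$ is $\beta A$. Each hub has degree at least $p/(2k)$, and all other nodes have degree at most $\Delta$.
\item[(b)] Let $\mathbf X_A$ consist of $n(\lambda)$ independent observations from $\Th_A$, where $n$ is any polynomial. For any two sequences of signed graphs $A$ and $A'$, the pairs $(\Th_A^\circ,\mathbf X_A)$ and $(\Th_{A'}^\circ,\mathbf X_{A'})$ are indistinguishable.
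\end{enumerate}
\end{theorem}

To prove this, we make $F$ cancel the direct part of (\ref{E:marginal}). The non-hub nodes simulate a circuit whose number of solutions, for each $h$, is proportional to $\exp(-\beta\sum_{a<b}A_{ab}h_ah_b)$. The hubs are then nearly independent for every $A$, and learning $A$ requires counting the solutions. Hardness of counting is not enough here, because the observations supply random solutions. In Appendix~D, we construct circuits whose solutions remain hard to count given such examples.

\begin{corollary}\label{C:main}
Under SXDH, the graphs of the networks in $\M_p$ can be learned in polynomial time if and only if $(\Delta-1)\tanh\beta\le1$. The same is true of the networks in $\M_p^\pm$ with two hubs, although $O(\log p)$ observations determine them for every $\beta$. Networks in $\M_p$ with at most one hub can be learned in polynomial time for every $\beta$.
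\end{corollary}

This follows from Theorems~\ref{T:upper} and \ref{T:easy}, and from Theorem~\ref{T:hard} with $k=2$, $A_{12}=0$ and $A'_{12}=1$.

\section{Discussion}

We have shown that the additional difficulty caused by hubs lies in the edges between them. Summing out the non-hubs recovers these edges from a linear number of observations, at the price of approximating a partition function. Corollary~\ref{C:main} shows that no method avoids the resulting threshold. In particular, above it, no efficiently computable choice of loss, penalty and tuning parameters is consistent on $\M_p$ with polynomially many observations.

Some unproven assumption is needed for this conclusion. If $\mathrm P=\mathrm{NP}$, then $\hat F$ can be approximated in polynomial time (Stockmeyer, 1983), and Algorithm~\ref{Alg} is efficient for every $\beta$. SXDH concerns classical computation only, and it would be interesting to obtain Theorem~\ref{T:hard} from a lattice assumption. We also leave open whether $O(p)$ observations suffice in polynomial time exactly at the threshold, and what happens when a non-hub may be adjacent to an unbounded number of hubs.

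\section*{Appendix A: Proof of Theorem~\ref{T:upper}}

\subsection*{Analysis of Step 1}

Every configuration of at most $2D+1$ nodes has probability at least $\kappa$. To see this, reveal the hubs among them first. By (A3), each has conditional probability at least $\gamma$ of taking a given value. By (A1) and (A2), each non-hub then has conditional probability at least $1/(1+e^{2\beta(D+1)})$.

Let $|S|\le D$. If $j\notin H$ and $S\supseteq N(j)$, then $d(j,S,T)=0$ for all $T$. In every other case, (A2) provides a neighbor $i\notin S$ of $j$ such that some $l\in\{i,j\}$ is a non-hub. Take $T=(N(l)\cup\{l\})\setminus(S\cup\{j\})$. Then $i\in T$, $|T|\le D$, and $N(l)\subseteq S\cup T\cup\{j\}$. The conditional log odds ratio of $X_i$ and $X_j$ given $X_{(S\cup T)\setminus i}$ can be computed from the conditional distribution of $X_l$, and equals $4\theta_{ij}$. So changing $X_i$ changes the logit of $P(X_j=1\mid X_S,X_T)$ by at least $4\alpha$. These probabilities lie in $[\kappa,1-\kappa]$, and hence
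\[
d(j,S,T)\ge4\alpha\kappa(1-\kappa)\ge2\alpha\kappa.
\]
If $n\ge C\log p$, then by Hoeffding's inequality, with probability $0.99$ all frequencies of configurations of at most $2D+1$ nodes are within any prescribed constant of their probabilities. On this event $|\hat d-d|<\alpha\kappa$ throughout, and Step 1 is correct. This proves part (a). From now on, we analyze Steps 2 and 3 as run with the true hubs and neighborhoods.

\subsection*{Analysis of Step 2}

\begin{lemma}\label{L:F}
If $n\ge p$, then $\E(\hat F(h)-F(h))^2\le Cp/n$ for every $h$.
\end{lemma}

\begin{proof}
Let $q_j(s,z)=P(X_j=s,X_{N(j)}=z)$. With $q_j$ in place of $\hat q_j$, Step 2 gives $\eta_j(z)=\theta_{jj}+\sum_i\theta_{ji}z_i$ and returns the true parameters. For $q\in[\kappa,1]$ and $\hat q\in[0,1]$,
\[
\big|\log\max(\hat q,\kappa/2)-\log q-(\hat q-q)/q\big|\le C(\hat q-q)^2.
\]
Up to this quadratic error, $\hat\eta_j(z)-\eta_j(z)$ is therefore the sample mean of
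\[
\psi_{j,z}(X)=\frac{X_j\,1\{X_{N(j)}=z\}}{2q_j(X_j,z)}.
\]
This function is bounded, depends only on $X_j$ and $X_{N(j)}$, and has mean zero conditionally on all nodes other than $j$. Denote the observations by $X^{(1)},\ldots,X^{(n)}$. For each fixed $x$, we obtain
\[
\hat U(x)-U(x)=L(x)+r(x),\qquad L(x)=\frac1n\sum_{i=1}^n\sum_{j\notin H}g_{j,x}(X^{(i)}).
\]
Here $g_{j,x}$ is a linear combination of the $\psi_{j,z}$ with bounded non-random coefficients, and
\[
\max_x|r(x)|\le\bar r:=C\sum_{j,s,z}(\hat q_j(s,z)-q_j(s,z))^2.
\]
Since $\E(\hat q_j-q_j)^4\le C/n^2$, Minkowski's inequality gives $\E\bar r^2\le Cp^2/n^2$.

Partition the non-hubs into $\Delta+1$ sets, none of which contains an edge. Let $I$ be one of them. Given the nodes outside $I$, the variables $g_{j,x}(X)$, $j\in I$, are independent, centered and bounded. By Hoeffding's lemma, $\E\exp(t\sum_{j\in I}g_{j,x}(X))\le e^{Ct^2p}$ for all real $t$. By H\"older's inequality, the same bound holds for the sum over all $j\notin H$, with a larger $C$. Taking $t=\pm1/n$ and using the independence of the observations,
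\[
\E e^{\pm L(x)}\le e^{Cp/n}\qquad\text{for every }x.
\]
Let $\mu_h$ be the distribution of $X$ given $X_H=h$, and put $f_0=\log\sum_x\mu_h(x)e^{L(x)}$. Since $\hat F(h)-F(h)=\log\sum_x\mu_h(x)e^{\hat U(x)-U(x)}$, this difference is within $\bar r$ of $f_0$. By Jensen's inequality, $e^{-f_0}\le\sum_x\mu_h(x)e^{-L(x)}$. Hence
\[
1+\tfrac12\E f_0^2\le\E\cosh f_0\le e^{Cp/n},
\]
and the lemma follows.
\end{proof}

\subsection*{Analysis of Step 3}

Define the offset $o_a(h)=\frac12(F(h^{a+})-F(h^{a-}))$, and let $w^*=(\theta_{ab})_{b\in H}$. By (\ref{E:marginal}), the conditional distribution of $h_a$ given the other hubs is proportional to $e^{h_a\eta}$, where $\eta=w^{*T}h^{a+}+o_a(h)$. By (A3), $|\eta|\le\Gamma-1$. Since $|o_a|\le\beta(p-k)$, it follows that $|\theta_{aa}|\le\Gamma+\beta p$. So $w^*$ is feasible in Step 3.

\begin{lemma}\label{L:fit}
Let $\epsilon$ be a small enough constant, and let $n\ge Ck$. With probability $0.99$, the second sample has the following property. If, for each hub, the offsets used in Step 3 differ from the true offsets by at most $\epsilon$ in average absolute value, then Step 3 recovers the edges between hubs.
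\end{lemma}

\begin{proof}
Fix $a$, and let $\clip$ denote projection onto $[-\Gamma,\Gamma]$. Put
\[
R(w)=\E_\pi\,\ell\big(\clip(h_a[w^Th^{a+}+o_a(h)])\big),
\]
and let $R_n$ be the corresponding sample average. The integrands are obtained by applying the bounded monotone map $\ell\circ\clip$ to an affine space of functions of dimension at most $k$. They form a VC-subgraph class of index $O(k)$, so that $\E\sup_w|R_n-R|\le C\sqrt{k/n}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). By the bounded differences inequality, if $n\ge Ck/\epsilon^2$ then $\sup_w|R_n-R|\le\epsilon$ for all $k$ hubs with probability $0.99$.

The loss $\ell$ is $4$-Lipschitz and satisfies $\ell\ge\ell\circ\clip$, with equality on $[-\Gamma,\Gamma]$. Replacing the offsets by the true ones changes the objective of Step 3 by at most $4\epsilon$. Its $\epsilon$-minimizer $\hat w$ therefore satisfies $R_n(\hat w)\le R_n(w^*)+9\epsilon$, and so $R(\hat w)\le R(w^*)+11\epsilon$.

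Given the other hubs, the mean of $\ell(h_at)$ for $|t|\le\Gamma$ is $\log(2\cosh t)-t\tanh\eta$. This is minimized at $t=\eta$, and has second derivative at least $\cosh^{-2}\Gamma$. Also, $|\clip(t)-\eta|\ge\min(|t-\eta|,1)$. With $u=\hat w-w^*$, we obtain
\[
\E_\pi\min\{(u^Th^{a+})^2,1\}\le C\epsilon.
\]
Now let $b\ne a$, and condition on all hubs except $b$. The two possible values of $u^Th^{a+}$ differ by $2|u_b|$, and each has probability at least $\gamma$. Hence $\gamma\min(u_b^2,1)\le C\epsilon$. For small enough $\epsilon$ this gives $|u_b|<\alpha/2$, as required.
\end{proof}

We now prove part (b). Let $f=\hat F-F$ and $V=\sum_h\pi(h)f(h)^2$. By Lemma~\ref{L:F} and Markov's inequality, if $n\ge Cp$ then with probability $0.99$,
\begin{equation}\label{E:V}
V\le\gamma\epsilon^2/16.
\end{equation}
Condition on a first sample for which this holds. The error in the offset is $e_a(h)=\frac12(f(h^{a+})-f(h^{a-}))$. By (A3), changing one entry of $h$ multiplies $\pi(h)$ by at most $1/\gamma$. So $\E_\pi e_a^2\le V/\gamma\le\epsilon^2/16$ for all $a$ simultaneously. By Chebyshev's inequality, the average of $|e_a|$ over the second sample exceeds $\epsilon/2$ with probability at most $1/n$. A union bound over the hubs costs $k/n\le0.01$. The approximate evaluation of $\hat F$ adds at most $\epsilon/2$ to each offset, and Lemma~\ref{L:fit} completes the proof.

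For part (c), the event used in the analysis of Step 1 makes every estimate in Step 2 accurate to within $\beta/3$. After rounding, $\hat F=F$, and Lemma~\ref{L:fit} applies directly. \qed

\section*{Appendix B: Proof of Theorem~\ref{T:lower}}

Let $m=\lfloor(p-2)/4\rfloor$. The hubs are $1$ and $2$, and have zero fields. For each $(\sigma,\tau)\in\{-1,1\}^2$, take $m$ nodes $j$ with $\theta_{1j}=\beta$, $\theta_{2j}=\sigma\beta$ and $\theta_{jj}=\tau t_\sigma$, and with no other edges. Any remaining nodes are isolated and have zero fields.

Summing out one node of type $(\sigma,1)$ and one of type $(\sigma,-1)$ gives the factor
\[
4\big[\cosh^2t_\sigma+\sinh^2(\beta h_1+\sigma\beta h_2)\big]\ \propto\ e^{\sigma G(t_\sigma)h_1h_2},\qquad
G(t)=\frac12\log\Big(1+\frac{\sinh^22\beta}{\cosh^2t}\Big).
\]
Therefore $\pi(h)\propto\exp\{[\theta_{12}+mG(t_1)-mG(t_{-1})]h_1h_2\}$.

In the first network, take $\theta_{12}=0$ and $t_1=t_{-1}=\beta/2$. In the second, take $\theta_{12}=\beta$ and $t_{-1}=\beta/2$, and let $t_1$ solve $G(t_1)=G(\beta/2)-\beta/m$. Since $G'(\beta/2)<0$, for large $p$ there is a solution $t_1=\beta/2+O(1/m)$. In both networks $\pi$ is uniform, and both belong to $\M_p$.

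Given the hubs, the other nodes are independent. The two networks differ in the fields of $2m$ of them, by $O(1/m)$ each. The Kullback--Leibler divergence for $n$ observations is therefore $O(n/m)$. If $n\le cp$, then by Pinsker's inequality the total variation distance is less than $1/3$. So no estimator is correct with probability $2/3$ under both networks. \qed

\section*{Appendix C: Proof of Theorem~\ref{T:easy}}

The next lemma is known when the inequality is strict (Zhang et al., 2011), and at the threshold when the couplings are all equal (Chen et al., 2025). We include the argument, which follows the approach of the latter paper, in order to cover unequal couplings.

\begin{lemma}\label{L:count}
Fix $b>0$ with $(\Delta-1)\tanh b\le1$. Consider Ising models on at most $p$ nodes with maximal degree $\Delta$, couplings in $[-b,b]$ and bounded fields. Their log-partition functions can be computed to within $\epsilon$, with probability $1-\delta$, in time polynomial in $p$, $1/\epsilon$ and $\log(1/\delta)$.
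\end{lemma}

\begin{proof}
We use two published results. The first is due to Weitz (2006). The number $\atanh\E X_i$ is the value at the root of the recursion
\[
\eta_v=\theta_{vv}+\sum_{v'\text{ child of }v}\atanh(\tanh\theta_{vv'}\tanh\eta_{v'})
\]
on the tree of self-avoiding walks from $i$, with certain leaves fixed at $\pm\infty$. The second is Theorem 49 of Chen and Eldan (2022). Consider a distribution proportional to $\exp(x^TJx+v^Tx)$ with $J$ positive definite. Suppose that, when $J$ is replaced by $(1-s)J$, the covariance matrix has norm at most $a(s)$ for every field $v$. Then the Gibbs sampler has modified log-Sobolev constant at least $p^{-1}\exp(-C\|J\|\int_0^1a(s)\,ds)$.

Multiply the couplings by $1-s$, and let $t=\tanh((1-s)b)$. Each summand in the recursion has derivative at most $t$ in absolute value. Since $\mathrm{Cov}(X_i,X_j)=\partial\E X_i/\partial\theta_{jj}$, for any fields and $0<s\le1$ we have
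\[
\sum_j|\mathrm{Cov}(X_i,X_j)|\le1+\sum_{l\ge1}\Delta(\Delta-1)^{l-1}t^l=O(1/s).
\]
Here we used $1-(\Delta-1)t\ge(\Delta-1)(\tanh b-t)\ge sb/\cosh^2b$. So we may take $a(s)=\min(p,O(1/s))$, whose integral is $O(\log p)$. Adding a multiple of the identity makes $J$ positive definite with bounded norm, and does not change the distribution. Hence the Gibbs sampler mixes in polynomial time. The same holds after fixing any set of nodes, since this only changes the fields. Estimating successive conditional marginals then gives the partition function (Jerrum et al., 1986).
\end{proof}

Suppose that $(\Delta-1)\tanh\beta<1$, and let $b>\beta$ solve $(\Delta-1)\tanh b=1$. On the event used in the analysis of Step 1, all estimated couplings lie in $[-b,b]$. So Lemma~\ref{L:count} provides all the required values of $\hat F$ with probability $0.99$, and Theorem~\ref{T:upper}(b) applies.

In the case of equality, project the estimated couplings onto $[-\beta,\beta]$, so that Lemma~\ref{L:count} applies with $b=\beta$. Each of the $O(p)$ estimates has mean squared error $O(1/n)$, and $|\hat F-F|$ is at most the sum of their absolute errors. Hence $\E V\le Cp^2/n$, and (\ref{E:V}) holds with probability $0.99$ when $n\ge Cp^2$. The rest of the proof of Theorem~\ref{T:upper}(b) is unchanged. \qed

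\section*{Appendix D: Circuits With a Concealed Number of Solutions}

\begin{lemma}\label{L:circuit}
Assume SXDH. Let $t(A,s)$ be a positive integer that is computed from binary strings $A$ and $s$ by a circuit of size polynomial in $\lambda$. There are a polynomial-size circuit $\mathcal C$, a positive integer $K$, and for each $A$ a random string $\mathsf{key}_A$, with the following properties.
\begin{enumerate}
\item[(a)] For every $s$, exactly $K\,t(A,s)$ strings $z$ satisfy $\mathcal C(\mathsf{key}_A,s,z)=1$.
\item[(b)] Given $\mathsf{key}_A$, draw polynomially many independent pairs $(s,z)$, where $s$ is uniform and $z$ is uniform among the solutions for $s$. The key together with these pairs is indistinguishable from the same object for any other string $A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the commitments and verification equations of Groth and Sahai (2008), and count their solutions.

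\emph{The equations.} Take a circuit of NAND gates that has inputs $A$, $s$ and a non-negative integer $j$, and that tests whether $j<t(A,s)$. For each wire $w$, introduce variables $a_w,b_w\in\mathbb F_q$, and put $a_0=b_0=1$. Impose the equations
\begin{align*}
a_wb_0-a_0b_w=0,\quad a_wb_w-a_wb_0&=0&&\text{for every wire }w,\\
a_wb_0+a_{w'}b_{w''}-a_0b_0&=0&&\text{for every gate }w=\mathrm{NAND}(w',w''),\\
a_wb_0-s_wa_0b_0&=0&&\text{for every input wire $w$ of $s$},\\
a_wb_0-a_0b_0&=0&&\text{for the output wire }w.
\end{align*}
Each equation $e$ has the form $a^TB^eb=0$, where the matrix $B^e$ depends only on $s$. If the $a_w$ on the input wires of $A$ are fixed to the bits of $A$, then there are exactly $t(A,s)$ solutions, one for each $j<t(A,s)$.

\emph{The circuit.} For $\mathbf x\in\mathbb F_q^2$, write $[\mathbf x]_i=(g_i^{x_1},g_i^{x_2})$. Draw $\zeta,\rho,\zeta',\rho'$ uniformly from $\mathbb F_q$, and put
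\[
\mathbf u=(1,\zeta)^T,\quad\mathbf u'=\rho\mathbf u+(0,1)^T,\quad
\mathbf v=(1,\zeta')^T,\quad\mathbf v'=\rho'\mathbf v+(0,1)^T.
\]
Both $(\mathbf u,\mathbf u')$ and $(\mathbf v,\mathbf v')$ are bases. So any vectors $\mathbf x_w,\mathbf y_w\in\mathbb F_q^2$ can be written uniquely as
\begin{equation}\label{E:commit}
\mathbf x_w=a_w\mathbf u'+r_w\mathbf u,\qquad\mathbf y_w=b_w\mathbf v'+r'_w\mathbf v.
\end{equation}
Put $\mathbf x_0=\mathbf u'$ and $\mathbf y_0=\mathbf v'$. The key consists of $[\mathbf u]_1,[\mathbf u']_1,[\mathbf v]_2,[\mathbf v']_2$, and of $[\mathbf x_w]_1$ for the input wires of $A$, with $a_w$ the corresponding bit and $r_w$ uniform. The string $z$ lists $[\mathbf x_w]_1$ for the other wires, $[\mathbf y_w]_2$ for all wires, and a pair $[\mathbf c_e]_1,[\mathbf d_e]_2$ for each equation. The circuit $\mathcal C$ checks that the encodings are valid, and uses the bilinear map to check that
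\begin{equation}\label{E:verify}
\sum_{w,w'}B^e_{ww'}\mathbf x_w\mathbf y_{w'}^T=\mathbf c_e\mathbf v^T+\mathbf u\mathbf d_e^T\qquad\text{for every }e.
\end{equation}

\emph{Proof of (a).} By (\ref{E:commit}), the left-hand side of (\ref{E:verify}) equals
\begin{equation}\label{E:expand}
(a^TB^eb)\,\mathbf u'\mathbf v'^T+\tilde{\mathbf c}_e\mathbf v^T+\mathbf u\tilde{\mathbf d}_e^T,
\end{equation}
where $\tilde{\mathbf c}_e=\sum B^e_{ww'}a_wr'_{w'}\mathbf u'$ and $\tilde{\mathbf d}_e=\sum B^e_{ww'}r_w\mathbf y_{w'}$. The linear map $(\mathbf c,\mathbf d)\mapsto\mathbf c\mathbf v^T+\mathbf u\mathbf d^T$ has kernel spanned by $(\mathbf u,-\mathbf v)$, and its image does not contain $\mathbf u'\mathbf v'^T$. So (\ref{E:verify}) has no solution if $a^TB^eb\ne0$. Otherwise, it has exactly the $q$ solutions
\begin{equation}\label{E:line}
(\mathbf c_e,\mathbf d_e)=(\tilde{\mathbf c}_e+\tau_e\mathbf u,\ \tilde{\mathbf d}_e-\tau_e\mathbf v),\qquad\tau_e\in\mathbb F_q.
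\end{equation}
The accepted strings $z$ are thus in bijection with the choices of $j<t(A,s)$, of the $r_w$ not fixed by the key, and of all $r'_w$ and $\tau_e$. This proves (a), with $K$ a power of $q$.

\emph{Proof of (b).} By this bijection, a uniform solution is obtained by making these choices uniformly and applying (\ref{E:commit}) and (\ref{E:line}). This procedure, including the generation of the rest of the key, is efficient given $A$ and $[\mathbf u]_1,[\mathbf u']_1,[\mathbf v]_2,[\mathbf v']_2$.

Now run the same procedure with $\mathbf u'=\rho\mathbf u$ and $\mathbf v'=\rho'\mathbf v$. Under SXDH, both $(g_i^\zeta,g_i^\rho,g_i^{\zeta\rho})$ and $(g_i^\zeta,g_i^\rho,g_i^{\zeta\rho+1})$ are indistinguishable from uniform. So the new output is indistinguishable from the old. In the new output, the vectors $\mathbf x_w$ and $\mathbf y_w$, $w\ne0$, are independent and uniform on the lines spanned by $\mathbf u$ and $\mathbf v$, whatever the values of $a_w$ and $b_w$. The identity (\ref{E:expand}) and the description of the kernel remain valid. Hence, given all other choices, the pairs $(\mathbf c_e,\mathbf d_e)$ are independent and uniform on the solution sets of (\ref{E:verify}). These sets are determined by $s$, $\mathbf u$, $\mathbf v$ and the vectors $\mathbf x_w,\mathbf y_w$. So the distribution of the new output does not depend on $A$, which proves (b).
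\end{proof}

\section*{Appendix E: Proof of Theorem~\ref{T:hard}}

We first turn the circuit into an Ising model with large couplings. We then simulate this model by a network in $\M_p^\pm$, and show that observations from the network can be generated without knowledge of $A$.

\subsection*{From the Circuit to Spins}

For $h\in\{-1,1\}^k$, let $\mathcal E_A(h)=\beta\sum_{a<b}A_{ab}h_ah_b$. This depends on $h$ only through the bits $s_a=(1+h_1h_a)/2$, $2\le a\le k$. Let $t(A,s)$ be the integer nearest to $2^{\lambda+\lceil\beta k^2\rceil}e^{-\mathcal E_A(h)}$. It can be read from a table of $O(k^2)$ values, and $t(A,s)e^{\mathcal E_A(h)}$ is constant in $h$ up to a factor $1+O(2^{-\lambda})$. Apply Lemma~\ref{L:circuit} to $t$, write $\mathcal C$ with NAND gates, and draw $\mathsf{key}_A$.

Let $N$ be the number of wires of $\mathcal C$ other than those of $s$. Give each such wire $v$ a spin $y_v$, representing the bit $(1+h_1y_v)/2$. Write $\xi=(h,y)$. For a gate with input bits $b,b'$ and output bit $b''$, the integer $bb'+(1-b'')(3-2b-2b')$ is zero if the gate is computed correctly, and is positive otherwise (Rosenberg, 1975). Let $\Phi(\xi)$ be the sum of these penalties, plus the number of key wires that disagree with $\mathsf{key}_A$, plus the indicator that the output bit is zero. Then $\Phi$ is a non-negative integer. For each $h$, it vanishes for exactly $K\,t(A,s)$ values of $y$. Since $\Phi$ is quadratic in the bits,
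\[
-4\Phi(\xi)=\text{constant}+\sum_{u<v}J_{uv}\xi_u\xi_v,
\]
where the $J_{uv}$ are polynomially bounded integers that are easily computed from the key.

Put $L=N+\lambda$, and let $\Lambda(\xi)\propto\exp(\mathcal E_A(h)-4L\Phi(\xi))$. For each $h$, the total weight of the $y$ with $\Phi>0$ is at most $2^Ne^{-4L}\le2^{-\lambda}$ times that of the $y$ with $\Phi=0$. Let $\Lambda_0$ be the distribution in which $h$ is uniform and $y$ is a uniform zero of $\Phi(h,\cdot)$. By the choice of $t$,
\begin{equation}\label{E:logical}
\sum_y\Lambda(h,y)=2^{-k}(1+O(2^{-\lambda}))\ \text{ for all }h,\qquad\|\Lambda-\Lambda_0\|_{\mathrm{TV}}=O(2^{-\lambda}).
\end{equation}
A draw from $\Lambda_0$ can be computed from the key, one pair $(s,z)$ in Lemma~\ref{L:circuit}(b), and a fair coin $h_1$.

\subsection*{The Gadget}

We use Lemma 9 of Cai et al.\ (2016), with their Definitions 6 and 7, for the zero-field Ising model with all couplings equal to $-\beta$. It builds on Sly (2010) and Galanis et al.\ (2016), and gives the following when $(\Delta-1)\tanh\beta>1$. There are constants $-1<m_-<m_+<1$ such that, for all $T$ and $\varepsilon>0$, there is a graph of maximal degree at most $\Delta$ and of size polynomial in $T$ and $1/\varepsilon$, which has $T$ \emph{terminals} of degree at most $\Delta-1$. Its configurations fall into two classes, each of probability at least $(1-\varepsilon)/2$. Given the class, the distribution of the terminals is pointwise within a factor $1\pm\varepsilon$ of that of independent spins with mean $m_+$ or $m_-$, respectively.

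Every spin has mean zero by symmetry, so letting $\varepsilon\to0$ shows that $m_+=-m_-=:m$. Let $Q_y$ be the distribution of $T$ independent spins with mean $ym$. Let $\nu$ be the distribution of the gadget. After rescaling $\varepsilon$, its terminal marginal is pointwise within a factor $1\pm\varepsilon$ of $(Q_1+Q_{-1})/2$. Define
\[
\nu_y=\nu\cdot\frac{2Q_y}{Q_1+Q_{-1}},\qquad y=\pm1,
\]
where the ratio is evaluated at the terminals. By symmetry, each $\nu_y$ is a probability distribution. Moreover, $\nu=(\nu_1+\nu_{-1})/2$, and the terminal marginal of $\nu_y$ is within a factor $1\pm\varepsilon$ of $Q_y$.

\subsection*{The Network}

Let $W$ be a polynomial in $\lambda$ that bounds $(N+k)^2+Lm^{-2}\sum_{u<v}|J_{uv}|$ for every key. Consider a path of $l$ edges with couplings $\pm\beta$. Summing out its interior leaves a coupling $\pm\delta$ between its endpoints, where $\delta=\atanh(\tanh^l\beta)$, and we are free to choose the sign. Take the least $l\ge2$ with $\delta\le1/(\lambda W)$. Then $l$ and $1/\delta$ are polynomially bounded. Take the gadget with $T=\lceil W/\delta\rceil$ and $\varepsilon=1/(\lambda N)$. We build $\Th_A$ as follows.
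\begin{enumerate}
\item Take $k$ hubs with couplings $\beta A$, and one copy of the gadget for each spin $y_v$. Put $m_u=1$ if $u$ indexes a hub, and $m_u=m$ if it indexes a gadget.
\item For each $u<v$, join $u$ to $v$ by $\lceil L|J_{uv}|/(\delta m_um_v)\rceil$ new paths, each having the sign of $J_{uv}$. A path ends at the hub itself, or at a terminal of the gadget that no other path uses. The total number of paths is $M\le W/\delta$, so there are enough terminals.
\item Attach nodes of degree one to the hubs, with coupling $\beta$, until there are $p$ nodes in all. We choose a polynomial $p(\lambda)$ so large that each hub can be given at least $p/(2k)>D$ of them.
\end{enumerate}
All fields are zero. Conditions (A1) and (A2) and part (a) hold, and $\Th_A^\circ$ depends on $A$ only through the key.

Sum out the interiors of the paths and the nodes added in the last step. Let $\sigma_v$ be the configuration of gadget $v$. For a path $e$, let $\chi_e$ be the product of its sign and the spins at its two ends. The distribution of $(h,\sigma)$ is proportional to $e^{\mathcal E_A(h)}\prod_v\nu(\sigma_v)\exp(\delta\sum_e\chi_e)$. Since $\nu=(\nu_1+\nu_{-1})/2$, it is the marginal of
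\begin{equation}\label{E:joint}
P(\xi,\sigma)\ \propto\ \Lambda(\xi)\prod_v\nu_{y_v}(\sigma_v)\,R,\qquad
R=\exp\Big[\delta\sum_e\chi_e-L\sum_{u<v}J_{uv}\xi_u\xi_v\Big].
\end{equation}

\begin{lemma}\label{L:R}
Fix any $\xi$, and draw $\sigma_v\sim\nu_{y_v}$ independently. Then $\E R=1+O(1/\lambda)$ and $\E[R\,1\{R>3\}]=O(e^{-\lambda/2})$.
\end{lemma}

\begin{proof}
Suppose first that the terminals of each gadget $v$ have distribution exactly $Q_{y_v}$. Then the $\chi_e$ are independent, because the paths use distinct terminals. By the choice of the numbers of paths, $|\E\log R|\le\delta(N+k)^2\le1/\lambda$. Also, $M\delta^2\le1/\lambda$. Jensen's inequality and Hoeffding's lemma give
\[
\E R\ge e^{-1/\lambda},\qquad\E R^r\le\exp\Big(\frac r\lambda+\frac{r^2}{2\lambda}\Big)\quad\text{for }r>0.
\]
The first claim follows with $r=1$. With $r=\lambda$, we get $\E[R\,1\{R>3\}]\le3^{1-\lambda}\E R^\lambda=O(e^{-\lambda/2})$. Passing to the true distribution of the terminals multiplies these expectations by a factor between $(1-\varepsilon)^N$ and $(1+\varepsilon)^N$, which is $1+O(1/\lambda)$.
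\end{proof}

By (\ref{E:logical}), (\ref{E:joint}) and Lemma~\ref{L:R}, we have $\pi(h)=2^{-k}(1+O(1/\lambda))$ for every $h$. Since $\gamma<1/2$, condition (A3) holds for large $\lambda$. Hence $\Th_A\in\M_p^\pm$.

\subsection*{Generating the Observations}

Draw $\xi\sim\Lambda_0$, draw $\sigma_v\sim\nu_{y_v}$ for each $v$, and accept with probability $\min(R,3)/3$. By (\ref{E:logical}) and Lemma~\ref{L:R}, the measures
\[
\Lambda_0(\xi)\prod_v\nu_{y_v}(\sigma_v)\min(R,3)\qquad\text{and}\qquad\Lambda(\xi)\prod_v\nu_{y_v}(\sigma_v)\,R
\]
differ by $O(e^{-\lambda/2})$ in total mass, and each has mass $1+O(1/\lambda)$. So a trial is accepted with probability at least $1/4$, and an accepted draw is within $O(e^{-\lambda/2})$ of (\ref{E:joint}) in total variation. We allow $\lambda$ trials for each observation. We then discard $y$, and draw the interiors of the paths and the added nodes of degree one from their explicit conditional distributions.

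This procedure converts $\mathsf{key}_A$ and $n\lambda$ pairs $(s,z)$ into an object within $O(ne^{-c\lambda})$ of $(\Th_A^\circ,\mathbf X_A)$ in total variation. It makes no other use of $A$. Apart from the draws from $\nu_{\pm1}$, it can be carried out, with exponentially small rounding error, by a polynomial-size circuit into which the gadget and the numerical constants are wired. For each trial and each gadget, we can make one draw from $\nu_1$ and one from $\nu_{-1}$ in advance, independently of the key and the pairs.

Suppose now that a polynomial-size circuit distinguishes $(\Th_A^\circ,\mathbf X_A)$ from $(\Th_{A'}^\circ,\mathbf X_{A'})$. Compose it with the procedure above. By averaging, the advance draws can be fixed without reducing its advantage. The result is a polynomial-size circuit that contradicts Lemma~\ref{L:circuit}(b). This proves part (b). \qed

\section*{References}
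{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item J. Bento and A. Montanari. Which graphical models are difficult to learn? In \emph{NIPS}, 2009.
\item A. Bogdanov, E. Mossel, and S. Vadhan. The complexity of distinguishing Markov random fields. In \emph{RANDOM}, 2008.
\item G. Bresler. Efficiently learning Ising models on arbitrary graphs. In \emph{STOC}, 2015.
\item G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. In \emph{NIPS}, 2014.
\item G. Bresler, E. Mossel, and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{SIAM Journal on Computing}, 42, 2013.
\item J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. \v Stefankovi\v c, and E. Vigoda. \#BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. \emph{Journal of Computer and System Sciences}, 82, 2016. Numbering as in arXiv:1311.4451.
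\item X. Chen, Z. Chen, Y. Yin, and X. Zhang. Rapid mixing at the uniqueness threshold. In \emph{STOC}, 2025. arXiv:2411.03413.
\item Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022. Numbering as in arXiv:2203.04163.
\item C. Daskalakis, V. Kandiros, and R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008, 2025.
\item J. Gaitonde and E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. In \emph{STOC}, 2024.
\item A. Galanis, D. \v Stefankovi\v c, and E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. \emph{Combinatorics, Probability and Computing}, 25, 2016.
\item J. Groth and A. Sahai. Efficient non-interactive proof systems for bilinear groups. In \emph{EUROCRYPT}, 2008.
\item M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science}, 43, 1986.
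\item A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In \emph{FOCS}, 2017.
\item A. Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electronic Journal of Statistics}, 9, 2015.
\item A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
\item I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. \emph{Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle}, 17, 1975.
\item N. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Transactions on Information Theory}, 58, 2012.
\item A. Sly. Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.
\item L. Stockmeyer. The complexity of approximate counting. In \emph{STOC}, 1983.
\item K. M. Tan, P. London, K. Mohan, S.-I. Lee, M. Fazel, and D. Witten. Learning graphical models with hubs. \emph{Journal of Machine Learning Research}, 15:3297--3331, 2014.
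\item R. Tandon and P. Ravikumar. Learning graphs with a few hubs. In \emph{ICML}, 2014.
\item A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\item M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. In \emph{NIPS}, 2016.
\item D. Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.
\item J. Zhang, H. Liang, and F. Bai. Approximating partition functions of the two-state spin system. \emph{Information Processing Letters}, 111, 2011.
\end{list}}

\end{document}
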